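# Degree limits for polynomial controllers in data-driven input-to-state stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-of-squares designs from noisy data seek a polynomial controller and one Lyapunov function that certifies input-to-state stability with respect to measurement errors for all plants consistent with the data. We ask what is gained by raising the degree of the controller. The plants have a constant input matrix, fewer inputs than states and a drift library of degree $p$, and the consistent set is convex with nonempty interior. For a controller of degree $D$, the error threshold certified at a large distance $r$ from the origin is $O(r^{p/D})$. This exponent is attained for all odd $p\le D$. For one input and a library containing the pure powers of degree $p$, controllers of degree at most $\max\{p,2p-3\}$ suffice for certification outside a ball, up to an arbitrarily small shrinking of the consistent set. Finally, we give a cubic plant that has a polynomial solution when its model is known and a rational solution under small uncertainty. No polynomial controller of any degree has a common certificate on any neighbourhood of this plant.

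## I. Introduction

A feedback law acts on a measurement $x+e$ of the state. Input-to-state stability (ISS) [1] with respect to $e$ guarantees that the discrepancy does limited harm. It is also the starting point of event-triggered control [2], where an ISS Lyapunov function determines how large $e$ may become before a new sample is sent.

Chen, Bisoffi and De Persis [3] showed how to enforce this property from noisy data for polynomial plants. They use sum-of-squares (SOS) programming to search for a polynomial controller and an ISS Lyapunov function common to all plants consistent with the data. The user chooses the degree of the controller, and the natural reaction to an infeasible program is to raise it. We ask what this can achieve.

We consider plants with a constant input matrix and fewer inputs than states, as in the example of [3], and a convex set of consistent plants with nonempty interior. Let $p$ be the degree of the drift library.

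1. A controller of degree $D$ limits the certified error threshold to $O(|x|^{p/D})$. In particular, a threshold proportional to $|x|$ forces $D\le p$ (Theorem 1).
2. Suppose there is one input and the library contains $x_1^p,\dots,x_n^p$. For certification outside a ball, every controller of degree $D\ge 2p-1$ can be replaced by one of degree $p$, on any compact subset of the interior of the consistent set. For cubic libraries this holds for every $D$ (Theorem 2).
3. This rigidity can make polynomial design impossible. For a cubic plant with four states, polynomial controllers succeed with the exact model and fail on every neighbourhood of it, while a rational controller succeeds on a small neighbourhood (Theorem 3).

The mechanism combines the two sources of error in [3]. Every large sphere contains a point where the nominal input cannot influence the Lyapunov function. There, uncertainty in the input matrix makes every large input harmful. The measurement error spreads this restriction over a ball of growing radius, and a polynomial that is small on a large ball has small derivatives.

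The results have three limitations. They concern a Lyapunov function common to all plants, as in [3, Problem 1]. They need all entries of the input matrix to be uncertain. Moreover, Theorem 2 does not exclude that high degrees help on a bounded region.

Polynomial controllers are designed from noisy data in [3]–[5], and rational controllers are studied in [6], [8]. The closest obstructions we know of are [6, Example 3], where a design with a quadratic Lyapunov function works for the model but fails for the consistent set, and the observation in [7] that fast-growing monomials in the input library can destroy feasibility. Polynomial Lyapunov functions can fail to exist [9], [10], stabilizable systems can be intolerant of sensor errors [11], and nonlinear feedback can outperform linear feedback for uncertain linear plants [12]. The limits found here apply to polynomial controllers of every degree and to every continuously differentiable Lyapunov function, so no improvement of the SOS relaxation removes them. The proofs borrow the equivalent dynamics of sliding-mode control [13] and ideas from backstepping [14], [15].

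*Structure.* Section II collects preliminaries and Section III states the problem. Section IV proves the degree limits. Section V gives the example.

## II. Preliminaries

### A. Notation

Vectors carry the Euclidean norm $|\cdot|$ and matrices the induced 2-norm. The convex hull is denoted by co. A map $g$ is *homogeneous* of degree $j$ if $g(tx)=t^jg(x)$ for all $t>0$. A *form* is a homogeneous polynomial, possibly zero, and $k_j$ is the part of degree $j$ of a polynomial $k$. The letters $c$ and $C$ denote positive constants that may change from line to line.

An inclusion $\dot x\in F(x)$ on a nonzero Euclidean space is *standard* if $F$ is Lipschitz, homogeneous of degree one, and has nonempty compact convex values. It is *exponentially stable* if all solutions satisfy $|x(t)|\le C\exp(-ct)|x(0)|$.

### B. Auxiliary results

**Fact 1** ([16]). Let $V:\mathbb R^n\to\mathbb R$ be $C^1$ and radially unbounded, with $\nabla V\ne0$ outside a ball. On every sufficiently large sphere centred at the origin, $\nabla V/|\nabla V|$ has degree one. Hence it takes every unit vector as a value.

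**Fact 2** ([17], [18]). If a standard inclusion is globally asymptotically stable, there is a positive definite $W$, homogeneous of degree one and $C^1$ away from the origin, with $\nabla W(x)^\top v<0$ for all $x\neq0$ and $v\in F(x)$.

Degree one is obtained by taking a root of the homogeneous function in these references. The next two lemmas are elementary. The first is a familiar tool for homogeneous systems [19].

**Lemma 1.** (a) Let $g_1,g_2$ be continuous on a compact set, with $g_2\ge0$ and with $g_1<0$ wherever $g_2=0$. Then $g_1-\kappa g_2\le-c$ for all large $\kappa$.

(b) Let $\Psi(x,e,\theta)$ be continuous, with $\theta$ in a compact set, and homogeneous of degree $j>0$ in $(x,e)$. If $\Psi(x,0,\theta)<0$ for $x\ne0$, then $\Psi\le-c|x|^j+C|e|^j$.

*Proof.* The open sets $\{g_1-\kappa g_2<0\}$ increase with $\kappa$ and cover the compact set, which gives (a). For (b), apply (a) with $g_2=|e|^j$ on the set where $|(x,e)|=1$. ∎

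**Lemma 2.** Let $\dot x\in F(x)$ be standard.

(a) It is exponentially stable if, for some $\epsilon>0$, the solutions of $\dot x\in F(x)+\epsilon x$ with $|x(0)|=1$ are uniformly bounded.

(b) If it is exponentially stable, then $F$ has no Lipschitz selection $G$ with $G(-x)=G(x)$.

*Proof.* If $x(\cdot)$ solves $\dot x\in F(x)$, then $\exp(\epsilon t)x(t)$ solves the inclusion in (a), and the claim follows. For (b), let $x(\cdot)$ be a nonzero solution of $\dot x=G(x)$. Then $s\mapsto-x(t-s)$ is also a solution. Hence $|x(0)|\le C^2\exp(-2ct)|x(0)|$ for all $t\geq0$, which is impossible. ∎

### C. Error thresholds and event-triggered control

An ISS Lyapunov function for $\dot x=f(x,k(x+e))$ is a $C^1$ function $V$ such that, for class $\mathcal K_\infty$ functions $\alpha_1,\dots,\alpha_4$ and all $x,e$,

$$\alpha_1(|x|)\le V(x)\le\alpha_2(|x|),\tag{1}$$

$$\nabla V(x)^\top f(x,k(x+e))\le-\alpha_3(|x|)+\alpha_4(|e|).\tag{2}$$

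Fix $\sigma\in(0,1)$ and define the *threshold*

$$\rho(r):=\alpha_4^{-1}(\sigma\alpha_3(r)).\tag{3}$$

It tends to infinity with $r$, and the left side of (2) is negative when $x\neq0$ and $|e|\le\rho(|x|)$. We call the threshold *linear* if $\rho(r)\ge cr$ for large $r$.

In the event-triggered scheme of [2], [3], $e$ is the last sample minus the current state, and a new sample is taken when $|e|$ reaches $\rho(|x|)$. While $|x|\le r$, the state is within $\rho(r)$ of the last sample. Moving from $|x|=r$ to $|x|=r/2$ therefore uses at least $r/(4\rho(r))$ samples.

## III. Data-based problem formulation

Throughout, we consider

$$\dot x=AZ(x)+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad m<n.\tag{4}$$

The *library* $Z$ is a known vector of nonconstant monomials with largest degree $p$. It is *full* if it contains all monomials of degrees $1,\dots,p$. We identify a plant with $\theta=[A\ B]$.

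An unknown plant $\theta_\star$ generates $T$ data points $\dot x^i=A_\star Z(x^i)+B_\star u^i+d^i$ with $|d^i|^2\le\delta$. The plants consistent with these data form the convex set

$$\mathcal I:=\{[A\ B]:\ |\dot x^i-AZ(x^i)-Bu^i|^2\le\delta\ \text{ for all } i\}.\tag{5}$$

If every $|d^i|^2<\delta$, then $\theta_\star$ is an interior point of $\mathcal I$. If the matrix with columns $(Z(x^i),u^i)$ has full row rank and smallest singular value $\varsigma$, then $\mathcal I$ lies within distance $2\sqrt{T\delta}/\varsigma$ of $\theta_\star$. The program in [3] uses a matrix ellipsoid $\bar{\mathcal I}\supseteq\mathcal I$, which is convex and always has nonempty interior. To cover both sets, we work with a general set $\mathcal S$ of plants.

**Definition 1.** A *certificate* for a controller $k$ on $\mathcal S$ is a tuple $(V,\alpha_1,\dots,\alpha_4)$ satisfying (1)–(2) for every plant in $\mathcal S$. For a *certificate at infinity*, (2) is required only for $|x|\ge R$, with some $R\ge1$.

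Problem 1 of [3] asks for a controller with a certificate on $\mathcal I$. Each solution of the SOS program in [3] gives a polynomial controller with a certificate on $\bar{\mathcal I}$. Both are in particular certificates at infinity.

**Problem 1.** Let $\mathcal S$ have nonempty interior. Determine how the degree of a polynomial controller restricts its certificates on $\mathcal S$, and whether a sufficiently high degree succeeds whenever some smooth controller does.

## IV. Main results: degree limits imposed by noisy data

### A. Degree versus error threshold

**Theorem 1.** Let a polynomial controller $k$ of degree $D\ge1$ have a certificate at infinity on a set $\mathcal S$ with nonempty interior. Then

$$\rho(r)\le Cr^{p/D}\qquad\text{for all large } r.$$

In particular, a linear threshold requires $D\le p$. If $\alpha_3$ and $\alpha_4$ are polynomials, then

$$D\,\deg\alpha_3\le p\,\deg\alpha_4 .$$

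For all odd $p\le D$, equality is attained by a certificate on a neighbourhood of a planar plant with the full library.

The exponent does not depend on the size of $\mathcal S$, so it is the same at every noise level. By Section II-C, halving a large state of norm $r$ takes at least $cr^{1-p/D}$ samples. The solution reported in [3] has $D=p=3$ and $\deg\alpha_3=\deg\alpha_4=4$, and thus meets the bound.

Both theorems of this section use the following construction. Let $\mathcal K\subset\operatorname{int}\mathcal S$ be nonempty and compact, and choose $\eta>0$ so that its closed $\eta$-neighbourhood lies in $\mathcal S$. By (2) with $e=0$, the vector $\nu(x):=\nabla V(x)/|\nabla V(x)|$ is defined for $|x|\ge R$. Put

$$\Sigma:=\{x:\ |x|\ge R,\ |B^\top\nu(x)|\le\eta/2\ \text{ for some }[A\ B]\in\mathcal K\}.$$

**Lemma 3.** For $[A\ B]\in\mathcal K$, $|x|\ge R$, $|e|\le\rho(|x|)$ and $u=k(x+e)$,

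$$\nu(x)^\top(AZ(x)+Bu)+\eta\,|(Z(x),u)|<0.\tag{6}$$

Moreover, for every multi-index $\gamma$,

$$|\partial^\gamma k(x)|\le C|x|^p\rho(|x|)^{-|\gamma|}\qquad\text{for all }x\in\Sigma.\tag{7}$$

*Proof.* Let $\zeta=(Z(x),u)$. By (2)–(3), $\nu^\top\theta\zeta<0$ for all $\theta\in\mathcal S$, so $\zeta\ne0$. The choice $\theta=[A\ B]+\eta\nu\zeta^\top/|\zeta|$ gives (6).

For $x\in\Sigma$, (6) yields $\frac\eta2|k(x+e)|\le|AZ(x)|\le C|x|^p$. Thus the polynomial $v\mapsto k(x+\rho(|x|)v)$ is bounded by $C|x|^p$ on the unit ball. All norms on the polynomials of degree at most $D$ are equivalent, so its coefficients obey a bound of the same form. This is (7). ∎

*Proof of Theorem 1.* Take $\mathcal K=\{[A\ B]\}$. Since $m<n$, some unit vector is orthogonal to the range of $B$. By Fact 1, $\Sigma$ meets every large sphere. Choose $\gamma$ with $|\gamma|=D$ such that $\partial^\gamma k$ is a nonzero constant. Then (7) gives $\rho(r)^D\le Cr^p$. For polynomial $\alpha_3,\alpha_4$, the function $\rho$ grows like $r^{\deg\alpha_3/\deg\alpha_4}$, and the degree inequality follows.

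For equality, take $\dot x_1=-x_1-x_1^p$, $\dot x_2=u$ and

$$k(x)=-x_2-x_2^D,\qquad V(x)=\frac{|x|^2}2+\frac{x_1^{p+1}}{p+1}+\frac{x_2^{D+1}}{D+1}.$$

For $e=0$ the closed loop is $\dot x=-\nabla V(x)$. Since $p\le D$ are odd,

$$|x|^p+|Z(x)|+|k(x)|\le C|\nabla V(x)|,$$

$$|k(x+e)-k(x)|\le\tfrac14|\nabla V(x)|+C(|e|+|e|^D).$$

By Young's inequality, all sufficiently close plants satisfy

$$\dot V\le-\tfrac12|\nabla V|^2+C(|e|^2+|e|^{2D})\le-c|x|^{2p}+C(|e|^2+|e|^{2D}).\qquad∎$$

**Remark 1.** The uncertainty is essential. For the exact planar model and the same $k$, the function $V=x_1^{D-p+2}+x_2^2$ satisfies $\dot V\le-c|x|^{D+1}+C(|e|^2+|e|^{D+1})$. Its threshold is linear for every odd $D\ge p$.

### B. Degree reduction for a single input

Theorem 1 leaves open that a high degree could gain feasibility at the price of a poor threshold. The next result limits this possibility. We now write $b$ for $B$.

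**Theorem 2.** Let $m=1$ and let $Z$ contain $x_1^p,\dots,x_n^p$. Let $\mathcal S$ be convex, and let $\mathcal K\subset\operatorname{int}\mathcal S$ be nonempty and compact. Suppose that a polynomial controller $k$ of degree $D$ has a certificate at infinity on $\mathcal S$.

If $D$ is not an odd integer with $p<D<2p-1$, then $p$ is odd and there is a form $\hat k$ of degree $p$ such that:

(i) $\dot x=AZ_p(x)+b\hat k(x)$ is globally asymptotically stable for all $[A\ b]\in\mathcal K$;

(ii) $\hat k$ has a certificate at infinity on $\mathcal K$ with a linear threshold.

Consequently, whatever $D$ is, some polynomial controller of degree at most $\max\{p,2p-3\}$ has a certificate at infinity on $\mathcal K$.

For $p\le3$ no degree is excluded, so in particular no polynomial controller satisfies the hypothesis when $p=2$. When $D>p$, the proof gives

$$\hat k(x)=-\kappa|x|^{p-1}\ell^\top x,$$

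where $\ell^\top x$ is a repeated factor of $k_D$. Far from the origin, a controller of high degree can thus do no more than impose sliding on a hyperplane.

*Proof of Theorem 2.* The last assertion follows from the others, since in the excluded case $k$ itself has degree at most $2p-3$.

Enlarging $\mathcal K$ within $\operatorname{int}\mathcal S$, we may assume that it is convex with nonempty interior. The hypothesis on $Z$ gives $|Z(x)|\ge c_0|x|^p$ for some $c_0>0$. Put $\phi_A(x):=AZ_p(x)/|x|^{p-1}$, with $\phi_A(0)=0$. This map is homogeneous of degree one and Lipschitz, uniformly on $\mathcal K$.

For (i) and (ii), it suffices to find $\hat k$ such that the standard inclusion

$$\dot x\in F(x):=\{\phi_A(x)+b\hat k(x)/|x|^{p-1}:\ [A\ b]\in\mathcal K\}\tag{8}$$

is exponentially stable. Indeed, the square $\hat V$ of the function given by Fact 2 is $C^1$ and proves (i). By Lemma 1(b),

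$$\nabla\hat V(x)^\top\big(AZ_p(x)+b\hat k(x+e)\big)\le-c|x|^{p+1}+C|e|^{p+1}.$$

The lower-degree terms of $Z$ contribute $O(|x|^p)$ for large $x$, which proves (ii).

If $D\le p$, take $\hat k=k_p$ and $\epsilon=\eta c_0/2$. By (6) with $e=0$, $V$ decreases along solutions of $\dot x\in F(x)+\epsilon x$ outside a ball. Lemma 2 shows that (8) is exponentially stable and that $p$ is odd.

From now on, let $D>p$.

*Step 1: $D$ is odd.* Choose a plant in $\mathcal K$ with $k_D(b)\ne0$. By (6), $k(x)\,b^\top\nu(x)<0$ whenever $|x|\ge R$ and $|k(x)|\ge C|x|^p$. Suppose $D$ is even, and let $v=\operatorname{sign}(k_D(b))\,b$. Then $k(tv)\sim t^Dk_D(b)$, so $v^\top\nu(tv)<0$ for all large $t$. Hence $V$ eventually decreases along a ray, contradicting (1).

Thus $D$ is odd. By hypothesis $D\ge2p-1$, that is,

$$\mu:=D-p+1>D/2.$$

*Step 2: $\Sigma$ is asymptotic to a hyperplane.* Let $\Lambda$ be the cone on which all partial derivatives of $k_D$ of order $D-p$ vanish. By Euler's identity, $k_D$ vanishes to order at least $\mu$ at each point of $\Lambda$. For $|\gamma|=D-p$ and $x\in\Sigma$, (7) gives

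$$|\partial^\gamma k_D(x/|x|)|\le C\rho(|x|)^{p-D}+C/|x|.$$

Since $\rho$ tends to infinity, every limit direction of $\Sigma$ at infinity lies in $\Lambda$.

Keep $b$ from Step 1 and take $y\notin\mathbb Rb$. For large $r$, a minimizer of $V$ on the line $ry+\mathbb Rb$ belongs to $\Sigma$. Letting $r\to\infty$ gives a nonzero point of $\Lambda$ in the span of $y$ and $b$. This point is not a multiple of $b$, because $k_D(b)\neq0$. So, for every such $y$, the polynomial $t\mapsto k_D(y+tb)$ has a root of multiplicity at least $\mu$.

Up to a constant, write $k_D=\prod_iP_i^{\mu_i}$ with pairwise nonproportional irreducible real forms $P_i$. Let $y$ range over a complement of $\mathbb Rb$. Each $P_i(y+tb)$ has the nonzero leading coefficient $P_i(b)$ in $t$. By Gauss's lemma, these polynomials remain irreducible and pairwise coprime over the field $\mathbb R(y)$. Their product therefore has only simple roots in $t$ for generic $y$.

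It follows that some $\mu_i\ge\mu>D/2$. That factor must be linear, say $\ell^\top x$ with $|\ell|=1$. The remaining factors have total degree less than $\mu$, so $\Lambda\subseteq H:=\ell^\perp$. Therefore

$$\ell^\top x=o(|x|)\qquad\text{as }|x|\to\infty\text{ in }\Sigma.\tag{9}$$

We claim that $\ell^\top b\ne0$ for every plant in $\mathcal K$. Suppose $\ell^\top b=0$. By (9), the connected set

$$\{t(sb+\tfrac\eta2\ell):\ |s|\le1,\ t\ge t_0\}$$

misses $\Sigma$ for large $t_0$. On this set, $b^\top\nu$ has constant sign and modulus greater than $\eta/2$. So $V$ eventually decreases along one of the two rays $t(\pm b+\frac\eta2\ell)$, again contradicting (1). As $\mathcal K$ is convex, we may choose the sign of $\ell$ so that $\ell^\top b>0$ on $\mathcal K$.

*Step 3: the sliding dynamics are stable.* For $\theta=[A\ b]\in\mathcal K$, let $\pi_b=I-b\ell^\top/(\ell^\top b)$ be the projection onto $H$ along $b$. For $y\in H$, define

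$$G_\theta(y):=\pi_b\phi_A(y),\qquad G(y):=\operatorname{co}\{G_\theta(y):\theta\in\mathcal K\},\qquad U_b(y):=\min_tV(y+tb).$$

We show that the standard inclusion $\dot y\in G(y)$ is exponentially stable.

Let $x$ attain the minimum defining $U_b(y)$. Since $y=\pi_bx$, the point $x$ is large when $y$ is, and then $b^\top\nu(x)=0$ and $x\in\Sigma$. By (9), uniformly on $\mathcal K$,

$$|x-y|=o(|y|).\tag{10}$$

Also $\nu(x)^\top\pi_b=\nu(x)^\top$, and (6) gives $\nu(x)^\top AZ(x)\le-\eta c_0|x|^p$. Hence

$$\nu(x)^\top G_\theta(y)\le-(\eta c_0-o(1))|y|.$$

Set $\epsilon=\eta c_0/7$. For large $y$ we obtain $\nu(x)^\top v<0$ for every $v\in H$ with

$$|v-G_\theta(y)|\le6\epsilon|y|.\tag{11}$$

Since $U_b(y+sv)\le V(x+sv)$, with equality at $s=0$, the upper right Dini derivative of $U_b$ in direction $v$ is negative. Thus the continuous function $U_b$ is nonincreasing along any segment far from the origin whose velocity $v$ satisfies (11) at each of its points.

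The functions $U_b$ depend on the plant. To combine them, define for small $h>0$

$$U(y):=\min\{V(x):\ x\in\mathbb R^n,\ |x-y|\le h^2|y|\}.$$

By Carathéodory's theorem and rounding of the weights, there is an integer $N$ such that each element of $G(y)$ is within $\epsilon|y|$ of an average of $N$ vectors $G_{\theta_i}(y)$. This $N$ is independent of $y$.

Let $y(\cdot)$ solve $\dot y\in G(y)+\epsilon y$, and put $y_0=y(t)$. As $G$ is Lipschitz with convex values, the mean velocity on $[t,t+Nh]$ is within $2\epsilon|y_0|$ of $G(y_0)$ when $h$ is small. Hence

$$y(t+Nh)=y_0+h\sum_{i=1}^Nv_i,\qquad v_i\in H,\quad|v_i-G_{\theta_i}(y_0)|\le3\epsilon|y_0|,$$

for some $\theta_i=[A_i\ b_i]\in\mathcal K$. Put $y_i=y_{i-1}+hv_i$.

Let $x$ attain the minimum defining $U(y_{i-1})$. Then $|\pi_{b_i}x-y_{i-1}|\le Ch^2|y_0|$. Traverse the segment from $\pi_{b_i}x$ to $y_i$ in time $h$. Its velocity is within $Ch|y_0|$ of $v_i$, and its points are within $Ch|y_0|$ of $y_0$. We can therefore fix $h$, independently of the solution and of $t$, so that (11) holds along the segment with $\theta=\theta_i$. For $|y_0|$ above a fixed bound,

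$$U(y_i)\le U_{b_i}(y_i)\le U_{b_i}(\pi_{b_i}x)\le V(x)=U(y_{i-1}),$$

where the first inequality follows from (10).

Thus $U(y(t+Nh))\le U(y(t))$ whenever $|y(t)|$ is large. We have $\alpha_1(|y|/2)\le U(y)\le\alpha_2(|y|)$, and solutions grow by a bounded factor in time $Nh$. So the solutions starting on the unit sphere are uniformly bounded. By Lemma 2, $\dot y\in G(y)$ is exponentially stable and $p$ is odd.

*Step 4: a finite gain suffices.* Let $W$ be the function on $H$ given by Fact 2 for $\dot y\in G(y)$, and put $L_0=1+\sup|\nabla W|$. Choose $M$ with $M\ell^\top b\ge L_0|b|+1$ on $\mathcal K$. There is $C_1>0$ such that

$$(q+M\operatorname{sign}(s)\ell)^\top(\phi_A(x)-sb)\le C_1|x|-|s|\tag{12}$$

for all plants in $\mathcal K$, all $x$, all $s\neq0$ and all $|q|\le L_0$. Set $s_0=2C_1+2$.

We claim that there is a smooth function $\chi(\omega,s)$, defined for unit vectors $\omega\in H$ and $s\in\mathbb R$, that equals $M\operatorname{sign}(s)$ for $|s|\ge s_0$ and satisfies

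$$(\nabla W(\omega)+\chi(\omega,s)\ell)^\top(\phi_A(\omega)-sb)<0\qquad\text{for all }[A\ b]\in\mathcal K.\tag{13}$$

Fix $(\omega,s)$ and let $v=\phi_A(\omega)-sb$. As the plant varies, the pairs $(\nabla W(\omega)^\top v,\ \ell^\top v)$ form a compact convex set. This set misses the ray $[0,\infty)\times\{0\}$, because $\ell^\top v=0$ implies $v=G_\theta(\omega)$. Strict separation gives a linear functional $(a_1,a_2)$, with $a_1\ge0$, that is negative on the set. Increasing $a_1$ slightly, we find that $\chi=a_2/a_1$ satisfies (13).

Condition (13) is convex in $\chi$ and open in $(\omega,s)$. By (12), the value $M\operatorname{sign}(s)$ satisfies it for $|s|>C_1$. A partition of unity proves the claim.

Write $x=y+z\ell$ with $y\in H$, let $X(\omega,s)=\int_0^s\chi(\omega,s')\,ds'$, and define

$$\hat W(x):=W(y)+\frac{|y|}\kappa X\Big(\frac y{|y|},\frac{\kappa z}{|y|}\Big),$$

with $\hat W=M|z|$ when $y=0$. The functions $X-M|s|$, $X-s\chi$ and $\nabla_\omega X$ are bounded, since they do not depend on $s$ on either half-line $\pm s\ge s_0$. Hence $\hat W=W(y)+M|z|+O(|y|/\kappa)$. For $y\ne0$, with $\omega=y/|y|$ and $s=\kappa z/|y|$,

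$$\nabla\hat W(x)=\nabla W(\omega)+\chi(\omega,s)\ell+O(1/\kappa).$$

So, for large $\kappa$, $\hat W$ is positive definite, Lipschitz and homogeneous of degree one.

Take $\hat k(x)=-\kappa|x|^{p-1}\ell^\top x$, which is a form because $p$ is odd. The velocities in (8) are $v=\phi_A(x)-\kappa zb$. For large $\kappa$ and $y\neq0$ there are two cases.

- If $|s|\le s_0$, then $v=|y|(\phi_A(\omega)-sb)+O(|y|/\kappa)$. By (13) and compactness, $\nabla\hat W^\top v\le-c|x|$.
- If $|s|>s_0$ and $\kappa\ge s_0$, then $\kappa|z|\ge\frac{s_0}2(|y|+|z|)\ge(C_1+1)|x|$. By (12), $\nabla\hat W^\top v\le-|x|$.

On the null set $y=0$, the estimate extends to Clarke's generalized gradient, which is the convex hull of limits of gradients taken outside that set [20, Theorem 2.5.1]. Hence $\hat W$ decays exponentially along (8). ∎

For cubic plants we obtain an exact criterion in the limit of small uncertainty.

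**Corollary 1.** Let $m=1$ and $p=3$, and let $Z$ contain $x_1^3,\dots,x_n^3$. Some polynomial controller has a certificate at infinity on some neighbourhood of $[A\ b]$ if and only if some cubic form $q$ makes $\dot x=AZ_3(x)+bq(x)$ globally asymptotically stable.

*Proof.* Necessity is Theorem 2(i), applied to a ball around $[A\ b]$. Conversely, apply Fact 2 to the closed-loop field divided by $|x|^2$. The resulting strict inequality on the unit sphere persists for nearby plants, and the argument following (8) gives the certificate. ∎

## V. Example: a plant that needs a nonpolynomial controller

Let $x=(y,w,z)\in\mathbb R^2\times\mathbb R\times\mathbb R$ and $\xi=(y,w)$. For a parameter $\varepsilon>0$, put

$$h(y,z):=z^3-3|y|^2z+y_1^3,\qquad a(x):=w^2+\varepsilon(z^2-|y|^2).$$

With the full cubic library, let $\theta_\star$ be the plant

$$\begin{aligned}\dot y&=-y+a(x)y,\\ \dot w&=-w+a(x)w+h(y,z)-2|\xi|^2w,\\ \dot z&=-z+u.\end{aligned}\tag{14}$$

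**Theorem 3.** For every sufficiently small $\varepsilon>0$:

(i) a polynomial controller has a certificate on $\{\theta_\star\}$;

(ii) a rational controller with positive denominator has a certificate, with a linear threshold, on a neighbourhood of $\theta_\star$;

(iii) no polynomial controller has a certificate, even at infinity, on any neighbourhood of $\theta_\star$.

In (i) and (ii), $V$ is a polynomial and the $\alpha_i$ are even polynomials with nonnegative coefficients.

Consider data from (14) with all $|d^i|^2<\delta$. By (iii), the program of [3] is infeasible for every choice of degrees, however small $\delta$ is and however many data are collected. Yet by (ii), Problem 1 of [3] has a smooth solution once the data have full rank and $\sqrt{T\delta}/\varsigma$ is small.

The idea is that, far from the origin, $z$ must be kept near the middle one of the three roots of $h$. A controller of high degree can single out that root, but a cubic form cannot.

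*Proof of Theorem 3.* For $|y|=1$, the cubic $h(y,\cdot)$ is positive at $z=-1,-\frac12$ and negative at $z=\frac12,1$. So, for $y\ne0$, it has three simple real roots. The outer two satisfy $|z|>|y|$. The middle root $\varphi(y)$, extended by $\varphi(0)=0$, is continuous, odd and homogeneous of degree one, with $|\varphi(y)|\le|y|/2$.

*A Lyapunov function.* Let $f_3$ be the cubic part of the drift. Along $f_3$, the derivative of $|\xi|^2/2$ is

$$\Phi(x)=-|\xi|^2\big(w^2+\varepsilon(|y|^2-z^2)\big)+w\,h(y,z).$$

This is negative when $z=\varphi(y)$ and $\xi\ne0$. Choose $\tau\in(0,\frac14)$ so that $\Phi<0$ whenever $|\xi|=1$ and $|z-\varphi(y)|\le2\tau$.

By the Weierstrass theorem, some odd polynomial in $\xi$ is within $\tau$ of $\varphi(y)$ on $|\xi|=1$. Multiplying its monomials by even powers of $|\xi|$ turns it into a form $\psi$ of odd degree $D\ge5$, with $(3/4)^D\le\tau$. Define

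$$g(x):=z^D+|\xi|^{D-1}z-\psi(\xi),\qquad V(x):=|\xi|^L+g(x)^{D-1},\qquad L:=D(D-1).$$

Both $V$ and $\partial_zg$ are positive definite forms.

If $g(x)=0$ and $x\ne0$, then $\xi\ne0$. Normalizing to $|\xi|=1$, we get $|z|\le|\psi|\le3/4$ and $|z-\psi|=|z|^D\le\tau$. Hence $\nabla V^\top f_3=L|\xi|^{L-2}\Phi<0$ at such points. Since $g\,\partial_zV=(D-1)g^{D-1}\partial_zg$ is positive wherever $g\neq0$, Lemma 1(a) gives $\kappa>0$ with

$$\nabla V^\top f_3-\kappa|x|^{3-D}g\,\partial_zV\le-c|x|^{L+2}.\tag{15}$$

The linear part of (14) contributes $-LV\le-c|x|^L$ to $\dot V$.

*Proof of (i).* Choose $r_0>0$ so that $-LV+\nabla V^\top f_3\le-c|x|^{L+2}$ for $|x|\le r_0$. Take $k=-\kappa'g$ with $\kappa'=(D-1)\kappa r_0^{3-D}$. With $\Delta=g(x+e)-g(x)$, Young's inequality gives

$$-\partial_zV(x)\,g(x+e)\le\partial_zg(x)\big(\Delta^{D-1}-g(x)^{D-1}\big).$$

We use (15) for $|x|\ge r_0$, together with $|\Delta|\le C(|x|^{D-1}|e|+|e|^D)$. For all $x$ and $e$, this yields

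$$\dot V\le-c|x|^{L+2}+C\big(|x|^L|e|^{D-1}+|x|^{D-1}|e|^L\big).$$

Both powers of $|x|$ in the bracket are below $L+2$. Another use of Young's inequality gives $\dot V\le-c|x|^{L+2}+C(|e|^2+|e|^{2J})$ for some integer $J$.

*Proof of (ii).* For $\vartheta>0$, take

$$k(x)=-\frac{\kappa\,g(x)}{\vartheta^{D-3}+|x|^{D-3}}.$$

This controller is rational because $D-3$ is even. It differs from $-\kappa g/|x|^{D-3}$ by at most

$$C|x|^3\min\{1,(\vartheta/|x|)^{D-3}\}\le C\vartheta^2|x|.$$

By (15) and Lemma 1(b), every plant within distance $\eta$ of $\theta_\star$ satisfies

$$\begin{aligned}\dot V\le{}&-c(|x|^L+|x|^{L+2})+C|e|^{L+2}\\&+C(\vartheta^2+\eta)|x|^{L-1}(|x|+|x|^3+|e|+|e|^3),\end{aligned}$$

with constants independent of $\vartheta$ and $\eta$. For small $\vartheta$ and $\eta$, we obtain (2) with $\alpha_3$ and $\alpha_4$ both multiples of $r^L+r^{L+2}$.

*Proof of (iii).* By Corollary 1, it suffices to show that, for small $\varepsilon$, no cubic form $q$ stabilizes the cubic part of (14). Consider

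$$\Gamma:=\{x:\ y\ne0,\ 2|\xi|^2w=h(y,z)\}.$$

This set is the graph of a continuous function $w(y,z)$ with the same sign as $h$. On $\Gamma$, the cubic part satisfies $\dot\xi=a\xi$ and $\dot z=q$. If the cubic form $q-az$ vanishes at a point $x\in\Gamma$ with $a(x)\ge0$, the closed-loop field there equals $a(x)x$. The solution from $x$ then stays on its ray and does not converge to zero. So, for a stabilizing $q$, the form $q-az$ has no zero in $\Gamma\cap\{a\ge0\}$.

Suppose that stabilizing forms exist for a sequence $\varepsilon_j\to0$, and let $Q_j$ be the corresponding forms $q-az$. The sets

$$\Gamma_\pm:=\Gamma\cap\{\pm(z-\varphi(y))>0\}$$

are path connected, and $\Gamma_-=-\Gamma_+$. On $\Gamma_+$, $w$ vanishes only at the largest root of $h$, where $z^2>|y|^2$. By Lemma 1(a), every compact subset of $\Gamma_+$ lies in $\{a>0\}$ for large $j$. Hence, at any two given points of $\Gamma_+$, $Q_j$ eventually has the same nonzero sign.

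Normalize $Q_j|_\Gamma$ in the finite-dimensional space of restrictions of cubic forms to $\Gamma$. Choose the signs so that these functions are positive at a fixed point of $\Gamma_+$, and pass to a convergent subsequence. We obtain a cubic form $Q$ with

$$Q|_\Gamma\not\equiv0,\qquad Q\ge0\ \text{ on }\Gamma_+,\qquad Q\le0\ \text{ on }\Gamma_-.\tag{16}$$

Let $\Gamma_0$ and $\Gamma_1$ be the parts of $\Gamma\cap\{w=0\}$ given by the middle and the largest root of $h$, respectively. The form

$$h=-3z\,y_2^2+(z^3-3zy_1^2+y_1^3)$$

is irreducible over $\mathbb C$. Indeed, its two coefficients as a polynomial in $y_2$ are coprime, and their ratio is not a square, since $z$ occurs in it to an odd power.

Suppose a form $P$ vanishes on $\Gamma_0$ or on $\Gamma_1$. Then $P(y,0,z)$ vanishes at infinitely many points of the projective curve $h=0$. By Bézout's theorem, it is a multiple of $h$. Since $h=2|\xi|^2w$ on $\Gamma$, a nonconstant such $P$ agrees on $\Gamma$ with $w$ times a form of degree one less.

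Now suppose that $Q=w^iP$ on $\Gamma$, where $P$ is a form of degree $3-i$. This holds for $i=0$. The function $w$ changes sign across both $\Gamma_0$ and $\Gamma_1$.

- If $i$ is even, (16) gives $P\ge0$ on one side of $\Gamma_0$ and $P\le0$ on the other. So $P$ vanishes on $\Gamma_0$.
- If $i$ is odd, $Q\ge0$ on both sides of $\Gamma_1$ while $w^i$ changes sign. So $P$ vanishes on $\Gamma_1$.

We can therefore increase $i$ until $i=3$. Then $P$ is a constant that vanishes on $\Gamma_1$, so $Q\equiv0$ on $\Gamma$. This contradicts (16). ∎

## VI. Conclusion

For underactuated plants with a fully uncertain constant input matrix, a common ISS Lyapunov function ties the degree of a polynomial controller to the degree $p$ of the library. Degrees above $p$ force a sublinear error threshold. For one input and a library containing the pure powers of degree $p$, degrees above $\max\{p,2p-3\}$ add no feasibility outside a ball, up to an arbitrarily small shrinking of the convex set of plants. The example shows that a denominator in the controller can succeed where every increase in degree fails. Degree reduction remains open for several inputs, and for the odd degrees strictly between $p$ and $2p-1$ when $p\ge4$.
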